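\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mech}[1]{\mathcal{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\trv}[1]{\vec{\mathsf{#1}}}
\newcommand{\GG}{\mathbb{G}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof for Summation from Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the summation protocol of Ishai et al.\ (FOCS 2006), each of $n$ users splits an element of an abelian group of size $m$ into $k$ additive shares, which reach a server through shufflers. Balle, Bell, Gasc\'on and Nissim (2019) proved that the server's views on two random inputs with the same sum are at expected statistical distance at most $\sqrt{m(e/n)^{k-1}}$, and deduced that few messages per user are needed when $n$ is large. This note gives a short, self-contained proof of their theorem. Orthogonality of characters reduces the problem to a sum of inverse powers of multinomial coefficients, and that sum is bounded by a product of geometric series. The proof needs no random graphs and no case analysis. It also removes the hypothesis $n\geq 19$ and improves the bound by a factor of $e^{(k-3)/2}$.
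\end{abstract}

\section{Introduction}
\label{sec:intro}

Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos} gave a simple way for $n$ users to disclose the sum of their inputs, and almost nothing more, over an anonymous channel. Every user writes their input, an element of an abelian group of size $m$, as a sum of $k$ random shares and submits each share as a separate message. The server adds up everything it receives. This is known as the \emph{IKOS protocol}, or as split-and-mix. The original analysis, based on the leftover hash lemma, gives statistical security $2^{-\sigma}$ with $k=O(\sigma+\log m+\log n)$.

Motivated by the shuffle model of differential privacy, Balle, Bell, Gasc\'on and Nissim~\cite{bbgn19} and, independently, Ghazi, Manurangsi, Pagh and Velingker~\cite{gmpv} lowered this to $k=O(1+(\sigma+\log m)/\log n)$. Both use the second moment method. Ghazi et al.\ work over finite fields, study the rank of a random matrix, and do not optimize constants. Balle et al.\ obtain small explicit constants for every finite abelian group, in three stages. They first pass to the probability that two executions collide. They then evaluate this probability one share at a time, using paths in a random multigraph, and express it through the number of connected components. Finally, they bound the distribution of that number by an induction, whose inductive step splits a sum into three ranges and treats two of them with Stirling's formula. The random graph approach is retained in~\cite{bbgn20}, and is also followed in the extension to imperfect shufflers in~\cite{gkmnz}.

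Here we derive the theorem of~\cite{bbgn19}, with its constants, from two short lemmas. The first replaces the first two stages: once the distribution of the server's view is expanded in characters, the constant characters account for the sum of the inputs, and the second moment of the rest can be read off by orthogonality. The second replaces the third stage. It bounds a multinomial coefficient from below by a product with one factor for each part other than the largest, so that the parts can be summed over independently. The resulting bound is slightly better than the original one. For instance, $10^4$ users can add $32$-bit numbers with security $2^{-40}$ using $11$ messages each, where~\cite{bbgn19} requires $12$.

Several ingredients come from earlier work. The second moment comparison with a uniform view of the correct sum is common to~\cite{bbgn19,gmpv}, and the extra share that turns average-case into worst-case security is from~\cite{bbgn19}. Bounding total variation by Cauchy--Schwarz and character orthogonality is the method of Diaconis and Shahshahani~\cite{ds}. Characters of a power of a group are sorted by their multinomial coefficients in the work of Eberhard, Manners and Mrazovi\'c~\cite{emm} on sums of bijections, and sums related to ours arise in Dixon's study~\cite{dixon} of groups generated by random permutations. We are not aware of an earlier analysis of the IKOS protocol along the present lines.

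\section{Preliminaries}
\label{sec:prelims}

Throughout, $\GG$ is an abelian group of size $m$, there are $n\geq2$ users, and their inputs form a tuple $\vec x\in\GG^n$. We write $s(\cdot)$ for the sum of all the entries of a tuple or array over $\GG$, and $\TV$ for total variation distance. A subscript, as in $\TV_{|\trv X}$, lists the random variables that are held fixed.

A \emph{character} of a finite abelian group $A$ is a homomorphism from $A$ to the complex unit circle. There are $|A|$ characters, and they satisfy the orthogonality relations
\begin{equation}
\label{eq:orth}
\sum_{\chi}\chi(a)=|A|\cdot\ind[a=0]\enspace,
\qquad
\frac{1}{|A|}\sum_{a\in A}\chi(a)\overline{\psi(a)}=\ind[\chi=\psi]\enspace.
\end{equation}
Let $\widehat\GG$ be the set of characters of $\GG$. The characters of $\GG^n$ are the tuples $\chi\in\widehat\GG^n$, acting by $\chi(\vec y)=\prod_i\chi_i(y_i)$. We call $\chi$ \emph{constant} if $\chi_1=\dots=\chi_n$. The \emph{orbit} $O_\chi$ is the set of all rearrangements of the tuple $\chi$. An orbit $O$ is determined by the multiplicities $h_\theta$ with which the elements $\theta\in\widehat\GG$ occur in its tuples, and $|O|=n!/\prod_\theta h_\theta!$. In particular, $|O_\chi|>1$ exactly when $\chi$ is nonconstant.

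\section{Our results}
\label{sec:results}

In the \emph{$k$-parallel IKOS protocol}, each user $i$ independently draws a uniformly random $k$-tuple of shares with sum $x_i$. Let $\trv Y_j\in\GG^n$ collect the $j$th shares of all the users. The server sees
\begin{equation*}
\mech V_k(\vec x)=\bigl(\mech S_1(\trv Y_1),\dots,\mech S_k(\trv Y_k)\bigr)\in(\GG^n)^k\enspace,
\end{equation*}
where the shufflers $\mech S_1,\dots,\mech S_k$ apply independent uniform permutations to the $n$ coordinates.

We use the two notions of security from~\cite{bbgn19}.
\begin{enumerate}
\item A protocol $\mech V$ has \emph{worst-case statistical security} with parameter $\sigma$ if $\TV(\mech V(\vec x),\mech V(\vec x'))\leq2^{-\sigma}$ whenever $s(\vec x)=s(\vec x')$.
\item It has \emph{average-case statistical security} with parameter $\sigma$ if $\Ex[\TV_{|\trv X,\trv X'}(\mech V(\trv X),\mech V(\trv X'))]\leq2^{-\sigma}$, where $(\trv X,\trv X')$ is uniform among the pairs of inputs with equal sums.
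\end{enumerate}
Call $(\trv X,\trv X')$ a \emph{matched pair} if each of $\trv X$ and $\trv X'$ is uniform on $\GG^n$ and $s(\trv X)=s(\trv X')$ always holds. The pair in the second definition is matched, because every value of the sum is attained by the same number of inputs.

The next statement contains \cite[Theorem~3.1]{bbgn19}, which is its last assertion restricted to $n\geq19$ and $\sigma\geq1$.

\begin{theorem}[Average-case security]
\label{thm:avg}
Let $k\geq3$, and suppose that
\begin{equation*}
\sigma=\frac{(k-1)(\log_2 n-\log_2 e)-\log_2 m}{2}
\end{equation*}
is nonnegative. Then every matched pair satisfies
\begin{equation*}
\Ex\bigl[\TV_{|\trv X,\trv X'}(\mech V_k(\trv X),\mech V_k(\trv X'))\bigr]
\leq e\sqrt{\frac{m}{n^{k-1}}}=e^{(3-k)/2}\,2^{-\sigma}\enspace.
\end{equation*}
In particular, $\mech V_k$ has average-case statistical security with parameter $\sigma$.
\end{theorem}

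For fixed inputs, Balle et al.\ introduce the protocol \emph{with randomized inputs}, denoted $\tilde{\mech V}_k$. Each user now draws $k+1$ shares. The first $k$ are shuffled as above, and the last is sent in the clear.

\begin{corollary}[Worst-case security]
\label{cor:worst}
Under the hypotheses of Theorem~\ref{thm:avg}, all inputs with $s(\vec x)=s(\vec x')$ satisfy
\begin{equation*}
\TV(\tilde{\mech V}_k(\vec x),\tilde{\mech V}_k(\vec x'))\leq e\sqrt{\frac{m}{n^{k-1}}}\leq2^{-\sigma}\enspace.
\end{equation*}
Hence, for $n\geq3$, any prescribed worst-case security parameter $\sigma\geq0$ is achieved when the number of shuffled messages per user is
\begin{equation*}
k=\max\left\{3,\left\lceil\frac{2\sigma+\log_2 m}{\log_2 n-\log_2 e}+1\right\rceil\right\}\enspace.
\end{equation*}
\end{corollary}

This recovers \cite[Corollary~3.1]{bbgn19}. The example in the introduction uses the sharper of the two bounds: for $n=10^4$, $m=2^{32}$ and $k=10$ it equals $e\cdot2^{16}\cdot10^{-18}<2^{-40}$.

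\section{The proof}
\label{sec:proof}

Section~\ref{sec:outline} deduces Theorem~\ref{thm:avg} from two lemmas, whose proofs occupy Sections~\ref{sec:orbits} and~\ref{sec:sum}. The corollary is treated in Section~\ref{sec:random}.

\subsection{Proof outline}
\label{sec:outline}

Both lemmas concern the following sum over the orbits of nonconstant characters of $\GG^n$:
\begin{equation*}
T=\sum_{O\,:\,|O|>1}|O|^{1-k}\enspace.
\end{equation*}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
By Lemma~\ref{lem:orbits}, the expected distance is at most $\sqrt{T/m}$. Since $m(e/n)^{k-1}=2^{-2\sigma}\leq1$, Lemma~\ref{lem:sum} applies and gives $T/m\leq e^2m/n^{k-1}=e^{3-k}\,2^{-2\sigma}$.
\end{proof}

\subsection{Reduction to a sum over orbits}
\label{sec:orbits}

\begin{lemma}
\label{lem:orbits}
Every matched pair satisfies $\Ex[\TV_{|\trv X,\trv X'}(\mech V_k(\trv X),\mech V_k(\trv X'))]\leq\sqrt{T/m}$.
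\end{lemma}

\begin{proof}
For $v=(\vec v_1,\dots,\vec v_k)\in(\GG^n)^k$, let $p(\vec x,v)=m^{kn}\,\Pr[\mech V_k(\vec x)=v]$ be the density of the view with respect to the uniform distribution. The unshuffled shares are uniform among the $m^{(k-1)n}$ solutions of $\vec y_1+\dots+\vec y_k=\vec x$. Writing $\pi_j=\mech S_j^{-1}$, the first relation in~\eqref{eq:orth} and the independence of the shufflers give
\begin{equation*}
p(\vec x,v)=m^n\,\Pr[\pi_1\vec v_1+\dots+\pi_k\vec v_k=\vec x]
=\sum_{\chi\in\widehat\GG^n}\overline{\chi(\vec x)}\prod_{j=1}^k\phi_\chi(\vec v_j)\enspace,
\end{equation*}
where, for a uniform permutation $\pi$,
\begin{equation*}
\phi_\chi(\vec y)=\Ex[\chi(\pi\vec y)]=\frac1{|O_\chi|}\sum_{\psi\in O_\chi}\psi(\vec y)\enspace.
\end{equation*}
The constant characters $\chi=(\theta,\dots,\theta)$ contribute $\sum_\theta\theta(s(v)-s(\vec x))=m\cdot\ind[s(v)=s(\vec x)]$ to $p(\vec x,v)$. Let $f(\vec x,v)$ be the contribution of all the others, and let $\rv W=(\trv W_1,\dots,\trv W_k)$ be uniform on $(\GG^n)^k$ and independent of $(\trv X,\trv X')$. Applying the second relation in~\eqref{eq:orth}, first in $\trv X$ and then in each $\trv W_j$, we get
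\begin{equation*}
\Ex\bigl[|f(\trv X,\rv W)|^2\bigr]
=\sum_{\chi\text{ nonconstant}}\ \prod_{j=1}^k\Ex\bigl[|\phi_\chi(\trv W_j)|^2\bigr]
=\sum_{\chi\text{ nonconstant}}|O_\chi|^{-k}=T\enspace.
\end{equation*}
Since $s(\trv X)=s(\trv X')$, the constant characters cancel in $p(\trv X,\rv W)-p(\trv X',\rv W)$. The expected total variation distance therefore equals
\begin{equation*}
\tfrac12\,\Ex\bigl[|f(\trv X,\rv W)-f(\trv X',\rv W)|\bigr]\leq\Ex\bigl[|f(\trv X,\rv W)|\bigr]\leq\sqrt{T/m}\enspace.
\end{equation*}
The last step is Cauchy--Schwarz: $p(\trv X,\rv W)$, and hence $f(\trv X,\rv W)$, vanishes outside the event $s(\rv W)=s(\trv X)$, which has probability $1/m$.
\end{proof}

Although we do not need this, $T+m$ is exactly the quantity $\Ex[m^{C(G)}]$ studied in~\cite{bbgn19}, where $C(G)$ is the number of components of the graph generated by $k$ random permutations. Indeed, $m^{C(G)}$ counts the tuples $\chi$ fixed by all $k$ permutations, and a given $\chi$ is fixed by all of them with probability $|O_\chi|^{-k}$.

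\subsection{Bounding the sum over orbits}
\label{sec:sum}

\begin{lemma}
\label{lem:sum}
If $k\geq3$ and $\varepsilon:=m(e/n)^{k-1}\leq1$, then $T\leq e^2m^2/n^{k-1}$.
\end{lemma}

\begin{proof}
Take an orbit $O$ with $|O|>1$. Choose an element $\theta\in\widehat\GG$ of largest multiplicity $b$, and let $a_1,\dots,a_d$ be the other nonzero multiplicities, so that $d\geq1$. Whenever $1\leq a\leq b$ we have
\begin{equation*}
\frac{(b+a-1)!}{b!\,a!}=\prod_{t=2}^{a}\frac{b+t-1}{t}\geq\prod_{t=2}^{a}\frac{2t-1}{t}\geq\left(\frac32\right)^{a-1}\enspace.
\end{equation*}
Apply this to $a_1,\dots,a_d$ in turn, replacing $b$ by $b+a_i-1\geq b$ after each step. The final value is $b+\sum_i(a_i-1)=n-d$, so multiplying the $d$ inequalities gives
\begin{equation*}
|O|=\frac{n!}{(n-d)!}\cdot\frac{(n-d)!}{b!\,a_1!\cdots a_d!}\geq\frac{n!}{(n-d)!}\prod_{i=1}^d\left(\frac32\right)^{a_i-1}\enspace.
\end{equation*}
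Also $n!/(n-d)!\geq e(n/e)^d$, by the standard bounds $\binom nd\geq(n/d)^d$ and $d!\geq\exp(\int_1^d\ln t\,\mathrm{d}t)=e(d/e)^d$. Thus
\begin{equation}
\label{eq:product}
\frac1{|O|}\leq\frac1e\prod_{\eta\in\widehat\GG\setminus\{\theta\}}w(h_\eta)\enspace,
\qquad\text{where } w(0)=1 \text{ and } w(a)=\frac en\left(\frac23\right)^{a-1}\text{ for }a\geq1\enspace.
\end{equation}

The orbit is determined by $\theta$, for which there are $m$ choices, together with the $m-1$ multiplicities $h_\eta$, which are not all zero. Raise~\eqref{eq:product} to the power $k-1$ and sum over all such data to obtain
\begin{equation*}
T\leq me^{1-k}\Biggl[\Bigl(1+\sum_{a\geq1}w(a)^{k-1}\Bigr)^{m-1}-1\Biggr]\enspace.
\end{equation*}
The inner series is geometric, with first term $\varepsilon/m$ and ratio $(2/3)^{k-1}<1/2$, so its sum is at most $2\varepsilon/m$. By convexity, $e^{2\varepsilon}-1\leq(e^2-1)\varepsilon$ for $0\leq\varepsilon\leq1$. Hence
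\begin{equation*}
T\leq me^{1-k}(e^{2\varepsilon}-1)\leq me^{3-k}\varepsilon=\frac{e^2m^2}{n^{k-1}}\enspace.\qedhere
\end{equation*}
\end{proof}

\subsection{Reduction to random inputs}
\label{sec:random}

As observed in~\cite{bbgn19}, the share sent in the clear acts as a random shift of the input.

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The unshuffled shares form a uniform tuple $\trv U\in\GG^n$, whatever the input $\vec x$ is. Given $\trv U$, the rest of the view is distributed as $\mech V_k(\vec x-\trv U)$. Therefore
\begin{equation*}
\TV(\tilde{\mech V}_k(\vec x),\tilde{\mech V}_k(\vec x'))
=\Ex\bigl[\TV_{|\trv U}(\mech V_k(\vec x-\trv U),\mech V_k(\vec x'-\trv U))\bigr]\enspace.
\end{equation*}
If $s(\vec x)=s(\vec x')$, then $(\vec x-\trv U,\vec x'-\trv U)$ is a matched pair, and Theorem~\ref{thm:avg} bounds the right-hand side. Solving the formula for $\sigma$ for $k$ gives the number of messages.
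\end{proof}

The two shifted inputs differ by a fixed tuple, so in general they are not uniform among all pairs with equal sums. This is why Theorem~\ref{thm:avg} is stated for arbitrary matched pairs.

\begin{thebibliography}{9}

\bibitem{bbgn19}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Improved summation from shuffling.
arXiv:1909.11225, 2019.

\bibitem{bbgn20}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Private summation in the multi-message shuffle model.
In \emph{ACM CCS}, 2020. arXiv:2002.00817.

\bibitem{ds}
P.~Diaconis and M.~Shahshahani.
Generating a random permutation with random transpositions.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 57:159--179, 1981.

\bibitem{dixon}
J.~D. Dixon.
The probability of generating the symmetric group.
\emph{Math. Z.}, 110:199--205, 1969.

\bibitem{emm}
S.~Eberhard, F.~Manners, and R.~Mrazovi\'c.
Additive triples of bijections, or the toroidal semiqueens problem.
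arXiv:1510.05987, 2015.

\bibitem{gkmnz}
B.~Ghazi, R.~Kumar, P.~Manurangsi, J.~Nelson, and S.~Zhou.
Differentially private aggregation via imperfect shuffling.
arXiv:2308.14733, 2023.

\bibitem{gmpv}
B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker.
Private aggregation from fewer anonymous messages.
In \emph{EUROCRYPT}, 2020. arXiv:1909.11073.

\bibitem{ikos}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Cryptography from anonymity.
In \emph{FOCS}, pages 239--248, 2006.

\end{thebibliography}

\end{document}
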